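# Exactly how unfair must private learning be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sanyal, Hu and Yang (2022) proved a lower bound on the accuracy discrepancy of accurate, differentially private learners on long-tailed data. We determine the exact asymptotic trade-off in their model, for every $\epsilon$, vanishing $\delta$, every finite label set and every independent label prior. No accuracy assumption on the learner is needed. The lower bound rests on a new fact: a learner must divide its privacy budget between making predictions more likely and making them less likely, and one division must serve the whole tail. The bound is attained when privacy is required between consistently labelled datasets. When it is required between all datasets, the bound is attained within $1/K$ for $K\ge3$ equally likely labels. It can exceed the bound from group privacy by an additive amount arbitrarily close to one.

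## 1 Introduction

Models trained on personal data are expected to protect the people in the training set and to work well for small groups. Experiments show that these goals can conflict: differential privacy (DP) often lowers accuracy most on rare subpopulations [1].

Sanyal, Hu and Yang [15] study this conflict for arbitrary learners. In their model, a minority group of mass $p$ consists of many subpopulations, each seen $\lambda$ times on average. Unfairness is measured by the accuracy discrepancy $\Gamma$, the minority error minus the overall error. Their main result is their Theorem 2. It assumes that $\lambda\le1$ and that the learner errs with probability at most $p_1$ on frequent subpopulations. In the detailed form given in their appendix, it states that asymptotically

$$\Gamma\ \ge\ (1-p)\Big(\frac{1-\|\mathcal F\|_\infty}{3}\,\gamma_0-p_1\Big).\tag{1}$$

Here $\|\mathcal F\|_\infty$ is the largest prior probability of a label, and $\gamma_0$ is a lower estimate of the fraction of minority subpopulations that are seen rarely.

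This leaves open how much unfairness is due to privacy. A fraction $e^{-\lambda}>1/3$ of the minority is never seen, so even a non-private learner satisfies (1). Group privacy gives a better bound. We show that this too can be far from the truth, and we find the true value.

**Contributions**

- In Theorem 1, we give a formula for the least minority error of a private learner. The lower bound holds under the definition of DP used in [15], for all $\lambda$ and for non-uniform tails. It is attained by a learner that is private on consistently labelled datasets.
- In Theorem 2, we construct learners that are private on all datasets and nearly attain the formula. For two equally likely labels, we find the optimum up to a factor $\cosh(\epsilon/2)$.
- In Theorem 3, we find the threshold and the limiting error curve for many labels.
- In Theorem 4, we deduce the whole Pareto frontier between error and discrepancy.

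### Related works

The model of [15] builds on that of Feldman [11], who quantifies the cost of privacy on examples seen once and discusses its unequal effect on groups. Dwork and Feldman [9] apply group privacy to one point of a discrete domain at a time to obtain sample complexity lower bounds.

The best bound obtainable from repeated use of the DP inequality on a single event is also known. It underlies optimal partition selection [5] and rainbow DP [6, 12], and Che, Xu and Yuan [3] use it for the memorisation of duplicated records. We record what it gives here as Proposition 1 and treat that as the baseline to beat. Our formula uses an asymmetric version of the same recursion. The new step is to prove that every learner is governed by one such version.

The proof develops the exchange argument by which DP implies generalisation [2, 10]. Steinke, Nasr and Jagielski [16] obtain sharp bounds from this connection for privacy auditing. Privacy losses confined to an off-centre interval appear in the bounded range condition of Durfee and Rogers [7].

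Other work on privacy and fairness treats pure DP with exact fairness [4], the gap between private and non-private optimisers [13], or DP-SGD on long-tailed data [17]. We know of no earlier matching upper and lower bounds in the model of [15].

## 2 Theoretical results

### 2.1 Problem setup

Fix $\epsilon>0$, $p\in(0,1)$, constants $0<\lambda_-\le\lambda_+$, and a label set $\mathcal Y$ of finite size $K\ge2$. Everything else may vary with the sample size $m$.

**Definition 1 (Long-tailed distribution).** Let $X$ be a finite set of subpopulations, split into a majority $X_1$ and a minority $X_2$. A distribution $\Pi$ on $X$ is *long-tailed* if $\Pi(X_2)=p$,

$$\lambda_x:=m\Pi(x)\in[\lambda_-,\lambda_+]\ \text{ for all }x\in X_2,\qquad \kappa_m:=m\min_{x\in X_1}\Pi(x)\to\infty .$$

The distribution $\Pi_{p,N}$ of [15], with $N/m\to c$, is the special case in which all $\lambda_x$ are equal and tend to $\lambda=p/c$.

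As in [15], the labelling function $f$ is drawn from a subpopulation-wise independent prior $\mathcal F$. This means that the labels $f(x)$ are independent, with arbitrary laws $\mu_x$. We put $\|\mathcal F\|_\infty=\max_{x,y}\mu_x(y)$, and we speak of *uniform labels* if every $\mu_x$ is uniform.

The learner $\mathcal A$ receives $S_f=((x_i,f(x_i)))_{i\le m}$, where $S=(x_i)_{i\le m}\sim\Pi^m$, and outputs $h:X\to\mathcal Y$. It may know $\Pi$ and $\mathcal F$. We write $n_x$ for the number of occurrences of $x$ in $S$, $\Delta(\mathcal Y)$ for the set of distributions on $\mathcal Y$, and $\mathbb N=\{0,1,\dots\}$.

### 2.2 Privacy, error, and fairness

**Definition 2 (Differential privacy [8]).** A learner is $(\epsilon,\delta)$-DP if

$$\mathbb P[\mathcal A(D)\in Z]\le e^\epsilon\,\mathbb P[\mathcal A(D')\in Z]+\delta$$

for all sets $Z$ and all $D,D'\in(X\times\mathcal Y)^m$ that differ in one entry. A dataset is *consistent* if no subpopulation appears in it with two labels. A learner is *DP on consistent datasets* if the inequality holds whenever both $D$ and $D'$ are consistent.

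The model only generates consistent datasets. Privacy on these is the weaker requirement, so a lower bound under it applies to every DP learner.

**Definition 3 (Error and accuracy discrepancy [15]).** Let $\Pi^j$ be $\Pi$ conditioned on $X_j$. Let $\mathrm{err}_j=\mathbb P[h(x)\ne f(x)]$, where the probability is over $f$, $S$, $h$ and an independent $x\sim\Pi^j$. Then

$$\mathrm{err}=(1-p)\,\mathrm{err}_1+p\,\mathrm{err}_2,\qquad \Gamma=\mathrm{err}_2-\mathrm{err}=(1-p)(\mathrm{err}_2-\mathrm{err}_1).$$

Below, $o(1)$ denotes a term that vanishes as $m\to\infty$ and $\delta\to0$, at any relative rate.

### 2.3 What privacy and accuracy cost in fairness

We begin with the baseline from group privacy. A superscript on a map denotes iteration.

**Proposition 1.** Let $G(u)=\min\{1,\ e^\epsilon u+\delta,\ 1-e^{-\epsilon}(1-u-\delta)\}$. For all $m$ and $\delta$, a learner that is $(\epsilon,\delta)$-DP on consistent datasets satisfies

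$$\mathrm{err}_2\ge\sum_{x\in X_2}\Pi^2(x)\,\mathbb E\big[1-G^{n_x}(\|\mathcal F\|_\infty)\big].$$

The map $G$ lets one example multiply the chance of a correct prediction by $e^\epsilon$. It also lets one example divide the chance of a mistake by $e^\epsilon$. Our main theorem shows that these two exponents must in fact *sum* to at most $\epsilon$.

For $b\in[0,\epsilon]$, define

$$T_b(u)=\min\big\{e^{\epsilon-b}u,\ \ 1-e^{-b}(1-u)\big\},$$

$$v(b;\lambda,\mu)=\max_{w\in\Delta(\mathcal Y)}\ \sum_{y}\mu(y)\ \mathbb E_{L\sim\mathrm{Poi}(\lambda)}\big[T_b^L(w_y)\big],$$

$$\mathcal E(b)=1-\sum_{x\in X_2}\Pi^2(x)\,v(b;\lambda_x,\mu_x),\qquad \mathcal E^*=\min_{0\le b\le\epsilon}\mathcal E(b).$$

**Theorem 1.** Let $\Pi$ be long-tailed and let $\mathcal F$ be subpopulation-wise independent.

1. Every learner that is $(\epsilon,\delta)$-DP on consistent datasets, and hence every $(\epsilon,\delta)$-DP learner, satisfies
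$$\mathrm{err}_2\ge\mathcal E^*-o(1)\qquad\text{and so}\qquad\Gamma\ge(1-p)(\mathcal E^*-\mathrm{err}_1)-o(1).$$
The $o(1)$ term is uniform over $\Pi$, $\mathcal F$ and the learner.
2. There is a learner, $(\epsilon,0)$-DP on consistent datasets, with $\mathrm{err}_1=o(1)$ and $\mathrm{err}_2=\mathcal E^*+o(1)$.

For uniform labels, concavity of $T_b^L$ shows that the best $w$ is uniform. If also all $\lambda_x$ equal $\lambda$, the formula becomes

$$\mathcal E^*=\min_{0\le b\le\epsilon}\ \mathbb E_{L\sim\mathrm{Poi}(\lambda)}\big[1-T_b^L(1/K)\big].\tag{2}$$

The role of the accuracy assumption in (1) is to ensure $\mathrm{err}_1\le p_1+o(1)$. Theorem 1 therefore replaces the first term in (1) by $\mathcal E^*$. The table evaluates the bounds for ten uniform labels, $\epsilon=\lambda=1$ and $\delta\to0$.

| Lower bound on the minority error | Value |
|---|---|
| Theorem 2 of [15] | at most 0.30 |
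| Unseen subpopulations, without privacy | 0.33 |
| Group privacy (Proposition 1) | 0.65 |
| Theorem 1 | 0.77 |

**Proof sketch.** Replacing an entry takes an example from one subpopulation and gives it to another. Suppose that one more example multiplies the probability of some prediction by $r$ on the first subpopulation, and by $r'$ on the second. If the two predictions were independent, privacy would force $r/r'\le e^\epsilon$. All such ratios would then lie in one interval $[e^{-b},e^{\epsilon-b}]$, which leads to $T_b$.

A learner can correlate its predictions arbitrarily, so we apply this reasoning to frequencies within a single run. The following lemma makes that possible. The resulting $b$ is random, but it is shared by the whole tail. The full proof is in Appendix A.1.

**Lemma 1.** Fix $f$ and an integer $R\ge1$. Let $\varphi(x,\ell,h)$ and $\psi(x,\ell,h)$ take values in $[0,1]$ and vanish when $x\in X_1$ or $\ell\ge R$. Put

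$$P(\varphi)=\sum_x\Pi(x)\,\varphi(x,n_x,h),\qquad \widehat P(\varphi)=\frac1m\sum_{x:\,n_x\ge1}n_x\,\varphi(x,n_x-1,h).$$

If $\mathcal A$ is $(\epsilon,\delta)$-DP on consistent datasets, then

$$\mathbb E_{S,h}\Big[\big(\widehat P(\varphi)P(\psi)-e^\epsilon P(\varphi)\widehat P(\psi)\big)_+^2\Big]\le\delta+\frac{10e^{2\epsilon}\max\{R,\lambda_+\}}m .$$

**An optimal learner.** Take an optimal $b$ and, for each $x\in X_2$, an optimal $w$. If $x$ is unseen, draw $h(x)$ from $w$. If $x$ is seen $\ell$ times with label $y$, predict $y$ with probability $T_b^\ell(w_y)$, and otherwise draw from $w$ conditioned on not being $y$. Do this independently for each $x$. Appendix A.1 adds a rule for the majority and verifies privacy.

### 2.4 Privacy on all datasets

To be DP on all datasets, a learner must also handle conflicting labels. The next theorem bounds the extra cost.

**Theorem 2.** In each of the following cases there is an $(\epsilon,0)$-DP learner with $\mathrm{err}_1=o(1)$ and the stated minority error.

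1. For uniform labels with $K\ge3$,
$$\mathrm{err}_2\le\mathcal E^*+\frac1K\sum_{x\in X_2}\Pi^2(x)\ \mathbb P_{L\sim\mathrm{Poi}(\lambda_x)}\big[\epsilon L>2\log(K-1)\big]+o(1).$$
2. For every independent prior with $\|\mathcal F\|_\infty\le1/16$, $\ \mathrm{err}_2\le\mathcal E^*+3\sqrt{\|\mathcal F\|_\infty}+o(1)$.
3. For every independent prior, $\ \mathrm{err}_2=\mathcal E(\epsilon/2)+o(1)$.

Moreover, for two uniform labels,

$$\mathcal E(\epsilon/2)=\frac12\sum_{x\in X_2}\Pi^2(x)\exp\big(-\lambda_x(1-e^{-\epsilon/2})\big),$$

and every $(\epsilon,\delta)$-DP learner has $\mathrm{err}_2\ge\mathcal E(\epsilon/2)/\cosh(\epsilon/2)-o(1)$.

In the example of the table, the extra term in part 1 is below $4\cdot10^{-4}$. It is always at most $1/K$. The next result therefore gives the exact optimum under both conventions of Definition 2, when $m\to\infty$ and $\delta\to0$ first and $K\to\infty$ afterwards.

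**Theorem 3.** Consider uniform labels with all $\lambda_x=\lambda$. Fix $s\in\mathbb R$, let $\epsilon\lambda=\log K+s\sqrt{\log K}$, and let $W$ be Gaussian with mean $s$ and variance $\epsilon$. As $K\to\infty$,

$$\mathcal E^*\to\Psi_\epsilon(s):=\inf_{t\ge0}\ \mathbb E\exp\big(-t\,(W-t)_+\big),$$

whereas the bound of Proposition 1 tends to $\mathbb P[W<0]$. For $s>0$, as $\epsilon\to0$, the first limit tends to $e^{-s^2/4}$ and the second to $0$.

Thus the minority becomes learnable at $(\log K)/\epsilon$ examples per subpopulation. If $s>0$ is small and $\epsilon$ is much smaller, group privacy permits almost perfect accuracy on the minority. In fact every private learner is wrong on almost all of it.

### 2.5 What privacy and fairness cost in accuracy

**Theorem 4.** Suppose that $\mathcal E^*\to E$ and $\delta\to0$ as $m\to\infty$. Consider sequences of learners that are $(\epsilon,\delta)$-DP on consistent datasets and satisfy $\limsup\mathrm{err}\le\alpha$. Such a sequence exists if and only if $\alpha\ge pE$. In that case, the least possible value of $\limsup|\Gamma|$ is $(E-\alpha)_+$.

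The most accurate private learner has error $pE$ and discrepancy $(1-p)E$. From there, each unit of discrepancy removed costs one unit of overall error, and the minority gains nothing from the exchange.

## 3 Future work

Three questions remain open. First, the formula is exact only as $\delta\to0$. By uniformity, the lower bound holds to any prescribed precision for all sufficiently small fixed $\delta$, but the proof gives no rate. For larger $\delta$ we have only Proposition 1. Second, for privacy on all datasets we have not closed the gaps in Theorem 2. Third, Lemma 1 makes no assumption on the prior, so it may also yield sharp bounds for dependent labels.

## A Proofs

Throughout, $a=\epsilon-b$. The map $T_b:[0,1]\to[0,1]$ is concave and non-decreasing, and

$$u\le T_b(u)\le e^au,\qquad e^{-b}(1-u)\le1-T_b(u)\le1-u.\tag{3}$$

Let $\Theta=[\lambda_-,\lambda_+]\times\Delta(\mathcal Y)$. Write $\theta=(\lambda,\mu)$ for its points, and $\theta_x=(\lambda_x,\mu_x)$. The function $v(b;\theta)$ is the maximum over a compact set of a jointly continuous function. It is therefore uniformly continuous on $[0,\epsilon]\times\Theta$.

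By Le Cam's inequality, for $x\in X_2$ the law of $n_x$ is within $\lambda_+^2/m$ of $\mathrm{Poi}(\lambda_x)$ in total variation. We write $\pi_\lambda(\ell)=e^{-\lambda}\lambda^\ell/\ell!$.

### A.1 Proof for Theorem 1

**Part 1.** Suppose the claim fails. Then there are $\eta>0$ and a sequence of instances and learners with $m\to\infty$, $\delta\to0$ and $\mathrm{err}_2\le\mathcal E^*-\eta$.

Write $[\cdot]$ for a point mass. On $\Theta$ and on $\Omega=\Theta\times\mathbb N\times\mathcal Y\times\mathcal Y$, define the probability measures

$$\nu_m=\sum_{x\in X_2}\Pi^2(x)\,[\theta_x],\qquad M_m=\sum_{x\in X_2}\Pi^2(x)\,\big[(\theta_x,n_x,f(x),h(x))\big].$$

The first is deterministic and the second is random. Points of $\Omega$ are written $(\theta,\ell,y,z)$.

We have $\mathbb E\int\ell\,dM_m\le\lambda_+$, and each set $\{M:\int\ell\,dM\le C\}$ of probability measures is weakly compact. By Markov's inequality and Prokhorov's theorem, we may pass to a subsequence along which $\nu_m\to\nu$ and $M_m$ converges in distribution to a random probability measure $M$.

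In Steps 1–3 we prove almost sure statements about $M$ for fixed continuous test functions. Taking countable dense families makes them hold for all such test functions at once.

*Step 1: counts and labels.* Fix $\ell$, $y$ and a continuous $g:\Theta\to[0,1]$, and consider

$$\sum_{x\in X_2}\Pi^2(x)\,g(\theta_x)\,\mathbf 1\{n_x=\ell,\ f(x)=y\}.$$

Its mean tends to $\int g(\theta)\pi_\lambda(\ell)\mu(y)\,\nu(d\theta)$. It is a function of the independent variables $x_1,\dots,x_m$ and $(f(x))_{x\in X_2}$. There are at most $m+pm/\lambda_-$ of these, and changing one changes the sum by at most $2\lambda_+/(pm)$. By the Efron–Stein inequality, its variance is $O(1/m)$. Hence, almost surely,

$$M(d\theta,\ell,y,z)=\nu(d\theta)\,\pi_\lambda(\ell)\,\mu(y)\,q(z\mid\theta,\ell,y)\tag{4}$$

for some probability kernel $q$ depending on $M$.

*Step 2: unseen subpopulations.* Given $S_f$ and $h$, the labels of the unseen subpopulations are independent with laws $\mu_x$. Thus

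$$\sum_{x\in X_2}\Pi^2(x)\,g(\theta_x)\,\mathbf 1\{n_x=0,\ h(x)=z\}\big(\mathbf 1\{f(x)=y\}-\mu_x(y)\big)$$

has mean zero and variance at most $\lambda_+/(pm)$. So the corresponding integral against $M$ vanishes almost surely.

Put $w_\theta(z)=\sum_{y'}\mu(y')\,q(z\mid\theta,0,y')$, which is a distribution on $\mathcal Y$. We conclude that for $\nu$-almost every $\theta$ and every $y$ with $\mu(y)>0$,

$$q(\cdot\mid\theta,0,y)=w_\theta.\tag{5}$$

*Step 3: a common division of the budget.* Let $\varphi,\psi:\Omega\to[0,1]$ be continuous and vanish for $\ell\ge R$. Define

$$\varphi^\uparrow(\theta,\ell,y,z)=\frac\ell\lambda\,\varphi(\theta,\ell-1,y,z),$$

with value $0$ at $\ell=0$. This function is bounded and continuous.

For each $f$, apply Lemma 1 to the function equal to $\varphi(\theta_x,\ell,f(x),h(x))$ on $X_2$ and to zero on $X_1$, and likewise for $\psi$. Then $P(\varphi)=p\,M_m(\varphi)$ and $\widehat P(\varphi)=p\,M_m(\varphi^\uparrow)$. Averaging over $f$ and passing to the limit gives, almost surely,

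$$M(\varphi^\uparrow)\,M(\psi)\le e^\epsilon M(\varphi)\,M(\psi^\uparrow).$$

Fix a realisation of $M$ for which (4), (5) and all these inequalities hold. Since $(\ell+1)\pi_\lambda(\ell+1)/\lambda=\pi_\lambda(\ell)$, equation (4) shows that $M(\varphi^\uparrow)=\widehat M(\varphi)$, where $\widehat M$ is the probability measure

$$\widehat M(d\theta,\ell,y,z)=\nu(d\theta)\,\pi_\lambda(\ell)\,\mu(y)\,q(z\mid\theta,\ell+1,y).$$

Approximating indicators in $L^1(M+\widehat M)$, we obtain

$$\widehat M(U)\,M(V)\le e^\epsilon M(U)\,\widehat M(V)\qquad\text{for all Borel }U,V\subseteq\Omega.$$

Taking $V=\Omega$ shows that the density $r=d\widehat M/dM$ exists. Taking $U=\{r>t\}$ and $V=\{r<t'\}$ shows that $t\le e^\epsilon t'$ whenever both sets have positive $M$-measure. Hence $\operatorname{ess\,sup}r\le e^\epsilon\operatorname{ess\,inf}r$.

Since $\int r\,dM=1$, it follows that $\operatorname{ess\,inf}r=e^{-b}$ for some $b\in[0,\epsilon]$, and that $e^{-b}\le r\le e^{a}$ almost everywhere. In other words,

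$$e^{-b}\,q(z\mid\theta,\ell,y)\le q(z\mid\theta,\ell+1,y)\le e^{a}\,q(z\mid\theta,\ell,y)\tag{6}$$

for $\nu$-almost every $\theta$, all $\ell$ and $z$, and all $y$ with $\mu(y)>0$.

*Step 4: accuracy.* For such $\theta$ and $y$, let $u_\ell=q(y\mid\theta,\ell,y)$. The upper bound in (6) at $z=y$ gives $u_{\ell+1}\le e^au_\ell$. The lower bound, summed over $z\ne y$, gives $1-u_{\ell+1}\ge e^{-b}(1-u_\ell)$. Together these say $u_{\ell+1}\le T_b(u_\ell)$.

By (5) and monotonicity, $u_\ell\le T_b^\ell(w_\theta(y))$. Therefore, almost surely,

$$M(y=z)\le\int v(b;\theta)\,\nu(d\theta)\le\max_{b'\in[0,\epsilon]}\int v(b';\theta)\,\nu(d\theta).$$

By uniform continuity of $v$, the right side is the limit of $1-\mathcal E^*$. On the other hand, $1-\mathrm{err}_2=\mathbb E\,M_m(y=z)\to\mathbb E\,M(y=z)$. This contradicts $\mathrm{err}_2\le\mathcal E^*-\eta$.

**Part 2.** Describe the examples of one subpopulation by their vector of label counts $\mathbf n\in\mathbb N^{\mathcal Y}$. Call a map $Q$ from such vectors to distributions a *$b$-rule* if, coordinatewise,

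$$e^{-b}Q(\mathbf n)\le Q(\mathbf n+\mathbf e_y)\le e^aQ(\mathbf n)\qquad\text{for all }\mathbf n\text{ and }y.\tag{7}$$

Suppose a learner draws each $h(x)$ independently from a $b$-rule. The rule may depend on $x$, but $b$ may not. Two neighbouring datasets are each obtained by adding one example to their $m-1$ common entries. So the probability of any output under either dataset is between $e^{-b}$ and $e^a$ times its probability under the common entries. As $a+b=\epsilon$, the learner is $(\epsilon,0)$-DP. For privacy on consistent datasets, (7) is needed only when $\mathbf n=\ell\,\mathbf e_y$.

Take a minimiser of $\mathcal E(b)$. For large $m$, we can move it by at most $\sigma:=\kappa_m^{-1/2}$ so that $\min\{a,b\}\ge\sigma$. Then $\mathcal E(b)=\mathcal E^*+o(1)$.

On $X_1$, use the exponential mechanism [14], $Q(\mathbf n)(z)\propto e^{\sigma\mathbf n_z}$. Its ratios lie in $[e^{-\sigma},e^\sigma]$, so it is a $b$-rule. Its error at $x\in X_1$ is at most

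$$K\,\mathbb E\,e^{-\sigma n_x}\le K\exp\big(-\kappa_m(1-e^{-\sigma})\big)=o(1).$$

At $x\in X_2$, let $w$ attain $v(b;\theta_x)$, and put

$$Q(\ell\,\mathbf e_y)(y)=T_b^\ell(w_y),\qquad Q(\ell\,\mathbf e_y)(z)=w_z\,\frac{1-T_b^\ell(w_y)}{1-w_y}\quad(z\ne y).\tag{8}$$

The second expression is read as $0$ if $w_y=1$. At $\ell=0$ this equals $w$ for every $y$, so it is well defined. By (3), it satisfies (7) when $\mathbf n=\ell\,\mathbf e_y$.

The accuracy at $x$ is $\sum_y\mu_x(y)\,\mathbb E\,T_b^{n_x}(w_y)=v(b;\theta_x)+O(1/m)$. Averaging over $x$ gives $\mathrm{err}_2=\mathcal E^*+o(1)$. ∎

### A.2 Proof for Theorem 2

We keep the rule on $X_1$ from A.1. It remains to give $b$-rules on $X_2$ that are defined for all count vectors. The following lemma is proved in A.7.

**Lemma 2.** Let $w$ be a distribution on a finite set $\mathcal Z\supseteq\mathcal Y$ with all $w_z\le\beta$. Assume either that $\beta\le1/4$, or that $|\mathcal Z|=3$ and $\beta=1/3$. For every $b\in[0,\epsilon]$ there is a $b$-rule with outputs in $\mathcal Z$ such that

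$$Q(\ell\,\mathbf e_y)(y)=\min\Big\{T_b^\ell(w_y),\ 1-\frac{\beta(1-w_y)}{1-\beta}\Big\}\qquad\text{for all }\ell\in\mathbb N,\ y\in\mathcal Y.$$

In parts 1 and 2, choose $b$ as in A.1.

**Part 1.** Apply Lemma 2 with $w$ uniform on $\mathcal Y$ and $\beta=1/K$. The accuracy at count $\ell$ is $\min\{T_b^\ell(1/K),\,1-1/K\}$. Compared with (8), this loses at most $1/K$, and only when $T_b^\ell(1/K)>1-1/K$.

By (3), each application of $T_b$ multiplies the odds $u/(1-u)$ by at most $e^\epsilon$. A loss requires the odds to rise from $1/(K-1)$ to above $K-1$. It therefore requires $\epsilon\ell>2\log(K-1)$.

**Part 2.** Let $\beta=\sqrt{\|\mathcal F\|_\infty}\le1/4$, and let $w$ attain $v(b;\theta_x)$. Replace each $w_y$ by $\min\{w_y,\beta\}$. Spread the removed mass over new symbols, giving each at most $\beta$. Apply Lemma 2, and then map the new symbols to a fixed label. Merging outputs preserves (7).

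Fewer than $1/\beta$ labels have $w_y>\beta$, so their total prior probability is at most $\|\mathcal F\|_\infty/\beta=\beta$. For every other label, the accuracy falls short of $T_b^\ell(w_y)$ by at most $\beta/(1-\beta)\le4\beta/3$. The total loss is less than $3\beta$.

**Part 3.** Let $b=\epsilon/2$, and let $|\mathbf n|$ be the total count. Put $\rho(\mathbf n)=(2\mathbf n_y-|\mathbf n|)\,\mathbf e_y$ if some $y$ has $\mathbf n_y>|\mathbf n|/2$, and $\rho(\mathbf n)=0$ otherwise.

Adding an example to $\mathbf n$ changes $\rho(\mathbf n)$ by adding or removing at most one example. Since $a=b$, condition (7) is symmetric between addition and removal. So $Q\circ\rho$ is a $b$-rule, where $Q$ is given by (8). It agrees with $Q$ on consistent counts, which gives the stated error.

**Two uniform labels.** For $u\ge1/2$ we have $1-T_{\epsilon/2}(u)=e^{-\epsilon/2}(1-u)$. Hence $1-T_{\epsilon/2}^\ell(1/2)=\tfrac12e^{-\epsilon\ell/2}$, which gives the formula for $\mathcal E(\epsilon/2)$.

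For the lower bound, let $\mathcal Y=\{0,1\}$. Fix $x\in X_2$, the sample $S$ and all labels except $f(x)$. Let $\ell=n_x$ and $j=\lfloor\ell/2\rfloor$. Let $q_i$ be the probability that $h(x)=1$ when the first $i$ copies of $x$ are labelled $1$ and the rest $0$. Using privacy $j$ times from each end, the conditional error at $x$ satisfies

$$\frac{q_0+1-q_\ell}2\ \ge\ e^{-\epsilon j}\,\frac t2-j\delta,\qquad\text{where } t=q_j+1-q_{\ell-j}.$$

If $\ell$ is even, then $t=1$. If $\ell$ is odd, add the inequalities $q_{j+1}\le e^\epsilon q_j+\delta$ and $1-q_j\le e^\epsilon(1-q_{j+1})+\delta$ to obtain $t\ge2(1-\delta)/(1+e^\epsilon)$. In both cases the error is at least

$$\frac{e^{-\epsilon\ell/2}}{2\cosh(\epsilon/2)}-\ell\delta.$$

Taking expectations and using $\mathbb E\,n_x\le\lambda_+$ finishes the proof. ∎

### A.3 Proof for Theorem 3

Let $\Lambda=\log K$, $L\sim\mathrm{Poi}(\lambda)$ and $W_K=(\epsilon L-\Lambda)/\sqrt\Lambda$. By the central limit theorem, $W_K$ converges in distribution to $W$. In (2), write $b=\epsilon t/\sqrt\Lambda$ with $0\le t\le\sqrt\Lambda$, so that $a=\epsilon(1-t/\sqrt\Lambda)$.

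*Lower bound.* Let $j=\lfloor(\Lambda-\log\Lambda)(1+t/\sqrt\Lambda)/\epsilon\rfloor$. Then $aj\le\Lambda-\log\Lambda$, so (3) gives $T_b^j(1/K)\le1/\Lambda$. Using (3) again,

$$1-T_b^\ell(1/K)\ge(1-1/\Lambda)\,e^{-b(\ell-j)_+}\qquad\text{for all }\ell.$$

For $\Lambda\ge1$ we also have $\epsilon j\ge\Lambda+t\sqrt\Lambda-2\log\Lambda-\epsilon$. Put $\zeta_K=(2\log\Lambda+\epsilon)/\sqrt\Lambda$, which tends to zero. If $t_K$ is a minimiser in (2), then

$$\mathcal E^*\ge(1-1/\Lambda)\ \mathbb E\exp\big(-t_K(W_K-t_K+\zeta_K)_+\big).$$

Along any subsequence with $t_K\to t<\infty$, the right side tends to $\mathbb E\exp(-t(W-t)_+)$. Along any subsequence with $t_K\to\infty$, it tends to $1$. Hence $\liminf\mathcal E^*\ge\Psi_\epsilon(s)$.

*Upper bound.* Fix $t>0$, and take $K$ large enough that $a>0$. The map $T_b$ follows its first branch below $\tau=(1-e^{-b})/(e^a-e^{-b})<1$ and its second branch above $\tau$.

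Let $j=\lceil\Lambda/a\rceil$. Then $T_b^j(1/K)\ge\tau$, because otherwise every step would follow the first branch and give $T_b^j(1/K)=e^{aj}/K\ge1$. Consequently

$$1-T_b^\ell(1/K)\le e^{-b(\ell-j)_+}.\tag{9}$$

Since $\epsilon j=\Lambda+t\sqrt\Lambda+O(1)$, we get $\limsup\mathcal E^*\le\mathbb E\exp(-t(W-t)_+)$. This also holds trivially at $t=0$. Taking the infimum over $t$ proves the first limit.

*The baseline.* As $m\to\infty$ and $\delta\to0$, the bound of Proposition 1 tends to $\mathbb E[1-G^L(1/K)]$, with $G$ taken at $\delta=0$. The inequality $G(u)\le e^\epsilon u$ and the argument for (9) give

$$1-e^{\epsilon\ell-\Lambda}\le1-G^\ell(1/K)\le e^{-\epsilon(\ell-\lceil\Lambda/\epsilon\rceil)_+}.$$

Since $\epsilon L-\Lambda=\sqrt\Lambda\,W_K$ and $\mathbb P[W=0]=0$, the expectation tends to $\mathbb P[W<0]$.

*Small $\epsilon$.* As $\epsilon\to0$, $W\to s$ in probability. For $s>0$ this gives $\mathbb P[W<0]\to0$. Fixing $t$ for the upper bound, and using the subsequence argument above for the lower bound, gives

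$$\Psi_\epsilon(s)\to\inf_{t\ge0}e^{-t(s-t)_+}=e^{-s^2/4}.\qquad∎$$

### A.4 Proof for Theorem 4

By Theorem 1, $\mathrm{err}\ge p\,\mathrm{err}_2\ge pE-o(1)$ and $\Gamma=\mathrm{err}_2-\mathrm{err}\ge E-\alpha-o(1)$. This proves both lower bounds.

Conversely, let $\alpha\ge pE$ and $\alpha'=\min\{\alpha,E\}$. Run the learner of Theorem 1. Then change each prediction on $X_1$ to a different label with probability $(\alpha'-pE)/(1-p)\in[0,1]$. This is post-processing, so privacy is preserved. The resulting learner has $\mathrm{err}\to\alpha'$ and $\Gamma\to E-\alpha'=(E-\alpha)_+$. ∎

### A.5 Proof of Proposition 1

Fix $x\in X_2$, the sample $S$ and all labels except $f(x)$. Fix also some $x_0\in X_1$. Replace every example at $x$ by $(x_0,f(x_0))$, and let $w$ be the law of $h(x)$ on the resulting dataset. This law does not depend on $f(x)$.

Restore the $n_x$ examples one at a time. Every intermediate dataset is consistent. Privacy, applied to an event and to its complement, shows that one step raises a probability $u$ to at most $G(u)$. Since $G$ is concave and non-decreasing, the conditional accuracy at $x$ is at most

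$$\sum_y\mu_x(y)\,G^{n_x}(w_y)\le G^{n_x}\Big(\sum_y\mu_x(y)w_y\Big)\le G^{n_x}(\|\mathcal F\|_\infty).$$

Taking expectations and averaging over $x$ gives the claim. ∎

### A.6 Proof of Lemma 1

For a count vector $n\in\mathbb N^X$ of total at most $m$ and a classifier $h$, let $P_n$ and $\widehat P_n$ be given by the formulas in the lemma. All four quantities lie in $[0,1]$. Put

$$H(n,h)=\big(\widehat P_n(\varphi)P_n(\psi)-e^\epsilon P_n(\varphi)\widehat P_n(\psi)\big)_+\in[0,1],\qquad \xi=\frac{\max\{R,\lambda_+\}}m.$$

Removing one example from $n$, with $h$ fixed, affects one summand in each of the four quantities. Every summand lies in $[0,\xi]$. So each quantity changes by at most $\xi$, and $H$ changes by at most $4e^\epsilon\xi$. Each of the products $H\,P_n(\varphi)$ and $H\,P_n(\psi)$ then changes by at most $5e^\epsilon\xi$.

Fix a position $i$ and the other $m-1$ sample points, whose count vector we call $n^-$. For $x,x'\in X$, define

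$$F_{x,x'}(h)=H(n^-,h)\ \varphi(x,n^-_x,h)\ \psi(x',n^-_{x'},h)\in[0,1].$$

Let $S^x$ be the sample with $x$ in position $i$. The datasets $S^x_f$ and $S^{x'}_f$ are consistent and differ in at most one entry. Integrating the privacy inequality over the level sets of $F_{x,x'}$ gives

$$\mathbb E_{h\sim\mathcal A(S_f^x)}F_{x,x'}(h)\le e^\epsilon\,\mathbb E_{h\sim\mathcal A(S_f^{x'})}F_{x,x'}(h)+\delta.$$

Now average over independent $x,x'\sim\Pi$, over the other sample points, and over $i$. On the left, $x$ is a sample point and $x'$ is independent of the run. On the right, their roles are reversed. Writing $n^{-i}$ for the counts of $S$ without $x_i$, we obtain

$$\mathbb E\,\frac1m\sum_i\varphi(x_i,n_{x_i}-1,h)\,H(n^{-i},h)\,P_{n^{-i}}(\psi)\ \le\ e^\epsilon\,\mathbb E\,\frac1m\sum_i\psi(x_i,n_{x_i}-1,h)\,H(n^{-i},h)\,P_{n^{-i}}(\varphi)+\delta,$$

where both expectations are over $S\sim\Pi^m$ and $h\sim\mathcal A(S_f)$.

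Replacing $n^{-i}$ by $n$ changes each expectation by at most $5e^\epsilon\xi$. The remaining averages over $i$ are $\widehat P(\varphi)$ and $\widehat P(\psi)$. Hence

$$\mathbb E\Big[H\cdot\big(\widehat P(\varphi)P(\psi)-e^\epsilon P(\varphi)\widehat P(\psi)\big)\Big]\le\delta+5e^\epsilon(1+e^\epsilon)\xi\le\delta+10e^{2\epsilon}\xi.$$

The left side equals $\mathbb E[H^2]$. ∎

### A.7 Proof of Lemma 2

For $y\in\mathcal Y$, put

$$d_y(\ell)=\max\Big\{\frac{1-T_b^\ell(w_y)}{1-w_y},\ \frac\beta{1-\beta}\Big\},\qquad u_y(\ell)=1-(1-w_y)\,d_y(\ell).$$

Then $d_y(0)=1$, and $u_y(\ell)$ is the minimum that appears in the statement. By (3),

$$e^{-b}d_y(\ell)\le d_y(\ell+1)\le d_y(\ell),\qquad u_y(\ell)\le u_y(\ell+1)\le e^au_y(\ell).\tag{10}$$

Given $\mathbf n$, mark each $y\in\mathcal Y$ independently with probability $1-d_y(\mathbf n_y)$. Symbols outside $\mathcal Y$ are never marked. The output depends on the marked set $J$ as follows.

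- If $|J|=1$, output the element of $J$.
- If $|J|=2$, draw from $w$ conditioned on lying outside $J$.
- Otherwise, draw from $w$.

**Utility.** At $\mathbf n=\ell\,\mathbf e_y$, only $y$ can be marked. So $y$ is output with probability $1-d_y(\ell)+d_y(\ell)w_y=u_y(\ell)$, as required.

**Privacy.** Fix $y$ and the counts of all other labels. Let $Q^0$ and $Q^1$ be the output laws when $y$ is unmarked and marked, respectively. Neither depends on $\ell=\mathbf n_y$, and

$$Q(\mathbf n)=d_y(\ell)\,\big(Q^0-w_yQ^1\big)+u_y(\ell)\,Q^1 .$$

By (10), raising $\ell$ by one multiplies each of the two coefficients by a factor in $[e^{-b},e^a]$. So (7) follows once we show that $Q^0\ge w_yQ^1$.

Let $I$ be the set of marked symbols other than $y$. For the output $y$, the inequality holds conditionally on each $I$:

- if $I=\varnothing$, the two probabilities are $w_y$ and $1$;
- if $|I|=1$, both are $0$;
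- if $|I|\ge2$, the first is at least $w_y$ and the second equals $w_y$.

Now fix an output $z\ne y$. Let $o_j$ be the odds that symbol $j$ is marked. Then $o_j\le\omega:=(1-2\beta)/\beta$, and $\mathbb P[I]=\mathbb P[I=\varnothing]\prod_{j\in I}o_j$. The table gives lower bounds on $Q^0(z)-w_yQ^1(z)$ conditionally on $I$. Here $j$ and $j'$ are distinct symbols outside $\{y,z\}$.

| $I$ | $\varnothing$ | $\{j\}$ | $\{j,j'\}$ | $\{z\}$ | $\{z,j\}$ | $\{z,j,j'\}$ |
|---|---|---|---|---|---|---|
| Lower bound | $w_z$ | $-w_z/\omega$ | $(1-\beta)w_z$ | $1$ | $-\beta w_z$ | $(1-\beta)w_z$ |

Every other $I$ has at least three elements and contributes $(1-w_y)w_z\ge0$.

Let $s_1=\sum_jo_j$ and $s_2=\sum_{j<j'}o_jo_{j'}$, with indices outside $\{y,z\}$. Since $1\ge w_z$ and $\beta\le1/\omega$, the table gives

$$Q^0(z)-w_yQ^1(z)\ \ge\ \mathbb P[I=\varnothing]\ w_z\,(1+o_z)\Big(1-\frac{s_1}\omega+(1-\beta)s_2\Big).$$

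The last factor is non-negative if $s_1\le\omega$. This always holds when $|\mathcal Z|=3$, because $s_1$ then has a single term.

In the remaining case, $s_1>\omega$ and $\beta\le1/4$, so $\omega\ge2$. Then

$$2s_2=s_1^2-\sum_jo_j^2\ge s_1(s_1-\omega)\ge\omega(s_1-\omega).$$

It follows that $(1-\beta)s_2\ge\tfrac38\,\omega(s_1-\omega)\ge(s_1-\omega)/\omega$, so the factor is again non-negative. ∎
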